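# Estimating the history of a random recursive tree from local neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the arrival order of the vertices of a random recursive tree can be estimated when each vertex is scored from its neighborhood of radius $r$. Quality is measured by the risks $R_\alpha$ of Briend, Giraud, Lugosi and Sulem. Under both uniform and preferential attachment, radius one achieves the minimax rate $n^{2-\alpha}$ exactly when $\alpha<3/2$, and radius two achieves it for all $\alpha<2$. Our main result is a sharp lower bound for uniform attachment. For $\alpha\ge2$ and $r\ge2$, the best risk at radius $r$ is $\exp\{(c_r+o(1))(\log n)^{2^{1-r}}\}$, with an explicit constant $c_r$. Thus no bounded radius matches the polylogarithmic risk of the Jordan ordering. Under preferential attachment, radius two already gives polylogarithmic risk.

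## 1 Introduction

A tree that grows one vertex at a time keeps traces of the order in which its vertices arrived. Network archaeology asks how much of this order can be read from the final shape. Briend, Giraud, Lugosi and Sulem [4] studied this question in two models. In the uniform random recursive tree (URRT), each new vertex joins a uniformly chosen earlier vertex. In the preferential attachment (PA) tree, it joins an earlier vertex chosen with probability proportional to its degree.

Let $T_n$ be the tree with $n$ vertices. We name vertices by their arrival times, but estimators see only the shape of $T_n$. The risk of an estimated ordering $\hat\sigma$ is
$$R_\alpha(\hat\sigma)=\sum_{i=1}^n\frac{\mathbb E|\hat\sigma(i)-i|}{i^\alpha},\qquad\alpha>0 .$$
It is proved in [4] that every label-invariant estimator has risk at least $n^{2-\alpha}/70$ for large $n$, in both models. Sorting by Jordan centrality attains this order for $1\le\alpha<2$ in the URRT model and for $1\le\alpha<3/2$ in the PA model. In the URRT model its risk is polylogarithmic for $\alpha\ge2$.

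The Jordan centrality of a vertex depends on the whole tree. The runner-up in the experiments of [4] was the degree, which depends only on the immediate neighbors. This paper determines how far the guarantees of [4] can be carried over to scores of this local kind.

A *score of radius $r$* is a real function $f$ of a finite unlabelled rooted tree that depends only on the ball of radius $r$ around the root. It may depend on $n$ and $\alpha$, and it is otherwise arbitrary. Equivalently, it is the output of $r$ rounds of deterministic message passing between anonymous vertices. The ordering $\hat\sigma_f$ sorts the vertices by decreasing value of $f(T_n,v)$, where $(T_n,v)$ is the tree rooted at $v$, and breaks ties uniformly at random. Define
$$R^{(r)}_\alpha=\inf\{R_\alpha(\hat\sigma_f): f\text{ has radius }r\}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put
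$$J=\int_{\mathbb R}\frac{\phi^2}{\bar\Phi}\approx0.903,\qquad \kappa=2\int_{\mathbb R}\big(\sqrt{\bar\Phi}-\bar\Phi\big)\approx1.409 .$$
Our main result (Corollary 9) is that in the URRT model, for fixed $r\ge2$ and $\alpha\ge2$,
$$R^{(r)}_\alpha=\exp\Big\{(1+o(1))\,\frac{\kappa}{J}\,\big(J^2\log n\big)^{2^{1-r}}\Big\}.\tag{1}$$
The exponent is $\kappa\sqrt{\log n}$ at radius two, $\kappa J^{-1/2}(\log n)^{1/4}$ at radius three, and so on. The table gives the order of the best risk in each case. Its last row is known from [3, 4].

| | $\alpha<3/2$ | $\alpha=3/2$ | $3/2<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|---|
| radius 1, both models | $n^{2-\alpha}$ | $\sqrt n\log n$ | $\sqrt n$ | $\sqrt n$ |
| radius $r\ge2$, URRT | $n^{2-\alpha}$ | $\sqrt n$ | $n^{2-\alpha}$ | see (1) |
| radius $r\ge2$, PA | $n^{2-\alpha}$ | $\sqrt n$ | $n^{2-\alpha}$ | $O(\log^5n)$ |
| unrestricted, URRT | $n^{2-\alpha}$ | $\sqrt n$ | $n^{2-\alpha}$ | $\log n$ if $\alpha=2$; $1$ if $\alpha>2$ |

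The first row is attained by the degree. The simulations in [4] suggested that degree ordering misses the optimal rate for $1<\alpha<2$ in the URRT model and for $1\le\alpha<3/2$ in the PA model. Below $\alpha=3/2$, this turns out to be a finite-size effect.

The idea behind (1) is as follows. Vertex $i$ has "age" about $t=\log(n/i)$, and its degree determines $t$ up to an error of order $\sqrt t$. The ages of its children form a Poisson process on $[0,t]$. If each of these ages can be measured with a Gaussian error of size $w$, then the endpoint $t$ can be measured with a Gaussian error of size $\sqrt{w/J}$. We show that iterating this step extracts asymptotically all the information in the neighborhood. The risk is then governed by a large deviation at the last step, in which an old vertex and one of the many younger vertices have similar neighborhoods.

After discussing earlier work and fixing notation, we treat the URRT model in Section 2 and the PA model in Section 3. The Appendix contains the construction of the age estimators.

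### 1.1 Related work

The closest work after [4] is by Bäumler, Briend and Jorritsma [3]. They found the order of the unrestricted optimal risk in the URRT model for all $\alpha$, and attained it with a product of two subtree sizes. They also showed that the Jordan ordering has risk of order $\log^2n$ at $\alpha=2$ and $\log n$ for $\alpha>2$. These estimators are global, as is the history sampler of Crane and Xu [8]. We know of no earlier risk bounds for local orderings beyond the lower bounds that hold for all estimators.

Local statistics have been studied for root finding, notably by Bubeck, Devroye and Lugosi [5] and by Banerjee and Huang [2]. Contat, Curien, Lacroix, Lasalle and Rivoirard [7] find the root of a PA tree by combining the degrees of adjacent vertices, and our score in Section 3 borrows this idea. For the expected rank of the URRT root under the degree ordering, Coll Josifov, Devroye and Lugosi [6] record the lower bound $\Omega(n^{1-\log2})$. Theorem 11 shows that the true order is $\sqrt n$.

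Our radius-two score for $\alpha<2$ in the URRT model is Kosmulski's bibliometric index [10], applied to the degrees of the neighbors. We also use several classical tools: continuous-time embedding [1], Harris's inequality [9], tilting to the geometric mean of two laws [12], and local asymptotic normality [13].

### 1.2 Notation

Throughout, $L=\log n$ and $\mathcal N$ is a standard normal variable. Positive constants $c,C$ may depend on fixed parameters such as $r$ and $\alpha$, but not on $n$, on vertices or on ages. The degree of $v$ is $d_v$. In a rooted tree $T$, the subtree formed by $v$ and its descendants is $T^v$. A function of rooted trees is *increasing* if adding leaves never decreases it. In both models, exchanging the names of vertices $1$ and $2$ preserves the law of $T_n$.

The *Yule tree* $Y(t)$ starts from a single root, and each vertex produces children at rate one. We write $\mathbb P_t$ and $\mathbb E_t$ for the law of $Y(t)$ and the corresponding expectation. The size of $Y(t)$ is geometric with mean $e^t$, and given its size it is a URRT. For $F\ge0$,
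$$\mathbb E\sum_{v\in Y(t)}F\big(Y(t)^v\big)=\mathbb E_tF+\int_0^te^{t-a}\,\mathbb E_aF\,da.\tag{2}$$

Let $\mu^k_t$ be the law of the unlabelled tree $Y(t)$ cut at depth $k$. It lives on a countable set. Put $\Lambda^k_t=\int_0^t\mu^k_a\,da$. Under $\mu_t^{k+1}$, let $N_x$ count the children of the root whose subtree is $x$. These counts determine the tree, and they are independent Poisson variables with means $\Lambda^k_t(x)$.

By induction, $\mu^k_t(x)$ is positive and smooth in $t>0$. The derivative of $\log\mu_t^{k+1}$ is $-1+\sum_xN_x\mu_t^k(x)/\Lambda_t^k(x)$. Hence the Fisher information $I_k(t)=\sum_x(\partial_t\mu^k_t(x))^2/\mu^k_t(x)$ satisfies
$$I_{k+1}(t)=\sum_x\frac{\mu^k_t(x)^2}{\Lambda^k_t(x)}\quad(k\ge0),\qquad\text{and in particular } I_1(t)=\frac1t.\tag{3}$$

Finally, for $k\geq1$ define
$$w_k(t)=J^{-1}\big(J^2(1+t)\big)^{2^{-k}},\qquad\text{so that}\quad w_1(t)=\sqrt{1+t},\quad w_{k+1}=\sqrt{w_k/J}.$$
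Each $w=w_k$ is increasing and bounded away from zero. Moreover,
$$\lim_{t\to\infty}\frac{w(t+yw(t))}{w(t)}=1\ \text{ locally uniformly in }y,\qquad \frac{w(t+yw(t))}{w(t)}\le C\sqrt{1+|y|}.\tag{4}$$

## 2 The uniform attachment model

### 2.1 A lower bound

**Theorem 1.** *In the URRT model, for fixed $r\ge2$ and $\alpha>0$,*
$$\log R^{(r)}_\alpha\ge(\kappa-o(1))\,w_{r-1}(L).$$

The proof rests on three lemmas. For $0<s<t$, put
$$Q_t=\mu^r_t\otimes\mu_t^{r-1}\otimes\dots\otimes\mu^1_t,\qquad D_k(s,t)=\sum_x\Big(\sqrt{\Lambda^{k-1}_t(x)}-\sqrt{\Lambda^{k-1}_s(x)}\Big)^2 .$$
The first factor of $Q_t$ will describe the descendants of a vertex. The other factors will describe what the vertex sees through its ancestors.

**Lemma 2.** *Let $X\sim Q_t$ and $X'\sim Q_s$ be independent, and let $D=\sum_{k=1}^rD_k(s,t)$. For every real function $f$,*
$$\mathbb P\{f(X')\ge f(X)\}\ge\tfrac12e^{-D-\sqrt{2D}}.$$

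*Proof.* Identify $X$ and $X'$ with families of independent Poisson counts $(N_j)$ and $(N'_j)$, with means $(\lambda_j)$ and $(\lambda'_j)$. Then $D=\sum_j\big(\sqrt{\lambda_j}-\sqrt{\lambda'_j}\big)^2$. Let $p$ be the law of $(X,X')$ and $\tilde p$ the law of $(X',X)$. Twice the probability in the statement is at least
$$\sum\min(p,\tilde p)=\sum\sqrt{p\tilde p}\;e^{-|\log(p/\tilde p)|/2}.$$
We have $\sqrt{p\tilde p}=e^{-D}\,\nu\otimes\nu$, where $\nu$ is the law of independent Poisson counts with means $\sqrt{\lambda_j\lambda'_j}$. Under $\nu\otimes\nu$, the variable $\log(p/\tilde p)=\sum_j(N_j-N'_j)\log(\lambda_j/\lambda'_j)$ has second moment
$$2\sum_j\sqrt{\lambda_j\lambda'_j}\,\log^2(\lambda_j/\lambda'_j)\le8D.$$
The inequality is $u^2\le\sinh^2u$ with $e^{4u}=\lambda_j/\lambda_j'$. Jensen's inequality finishes the proof. ∎

The next lemma is the source of the constants in (1). It is proved in Section 2.2.

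**Lemma 3.** *Fix $r\ge2$ and $H>0$. Let $s\to\infty$ with $t-s\sim Hw_{r-1}(s)$. Then $D_k(s,t)=O(1)$ for $k<r$, and*
$$D_r(s,t)\le t-s-(\kappa_H-o(1))\,w_{r-1}(s),$$
*where $\kappa_H>0$ depends only on $H$ and tends to $\kappa$ as $H\to\infty$.*

When a tree is extended, the *tree grown from* one of its vertices $v$ is the component of $v$ after the original edges are deleted.

**Lemma 4.** *Let $n$ be large, $L^2\le m\le\sqrt n$ and $n(1-r/L)\le n'\le n$. Extend any tree with $m$ vertices to size $n'$ by uniform attachment. Let $x_1,\dots,x_r$ be the trees grown from $r$ given vertices, and let $Y_1,\dots,Y_r$ be independent copies of $Y(\log(n/m))$. Then, for every function $u$ with values in $[0,1]$,*
$$\mathbb E\big[u(x_1,\dots,x_r);\ \max_k|x_k|\le nL/m\big]\ge c\,\big(\mathbb E\,u(Y_1,\dots,Y_r)-2r/n\big),$$
*where $c$ depends only on $r$.*

*Proof.* Given their sizes, both families consist of independent URRTs, so it suffices to compare sizes. Put $p=m/n$, fix $n_1,\dots,n_r\le L/p$, and let $S=\sum_kn_k$. The Yule trees have these sizes with probability $p^r(1-p)^{S-r}$.

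By Pólya's urn, the sizes of all $m$ grown trees form a uniform composition of $n'$ into $m$ positive parts. The corresponding probability is therefore
$$\binom{n'-S-1}{m-r-1}\Big/\binom{n'-1}{m-1}\ \ge\ \Big(\frac{m-r}{n}\Big)^r\Big(1-\frac m{n'-S}\Big)^{S-r}.$$
Since $S\le rn/L$, we have $m/(n'-S)\le p(1+C/L)$. Since also $Sp\le rL$, the right side is at least $c\,p^r(1-p)^{S-r}$. Finally, $\mathbb P\{|Y_k|>L/p\}\le2/n$. ∎

*Proof of Theorem 1.* Call a sequence $v_1,\dots,v_r$ of non-root vertices a *pendant path* if $v_1$ has no child and each $v_k$ with $k<r$ is the only child of $v_{k+1}$. Suppose the tree is then extended, and let $x_k$ be the tree grown from $v_k$. The ball of radius $r$ around $v_1$ is a fixed function of $x_1,\dots,x_r$, cut at depths $r,\dots,1$ respectively. A score $f$ of radius $r$ therefore defines a function of this tuple, which we also call $f$.

Pendant paths are plentiful. Grow any tree with at most $m/2$ vertices to size $m$ by uniform attachment. A given set of $r$ arrival times in $(m/2,m]$ forms a pendant path with probability at least $m^{1-r}(1-3r/m)^m$. For large $m$, the expected number of pendant paths made of such vertices is thus at least $cm$. Distinct pendant paths have distinct first vertices.

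Fix $H>0$ and set
$$w=w_{r-1}(L),\quad \ell=\lceil L^2\rceil,\quad m=\lceil\ell e^{Hw}\rceil,\quad t=\log(n/\ell),\quad s=\log(n/m).$$
Let $X,X'$ be as in Lemma 2, and put $u(x)=\mathbb P\{f(X')\ge f(x)\}$.

With probability at least $\ell^{-r}$, the vertices $\ell,\ell-1,\dots,\ell-r+1$ form a pendant path of $T_\ell$. Condition on such a $T_\ell$. Let $x=(x_1,\dots,x_r)$ be the trees grown from these vertices between times $\ell$ and $n$, and let $U$ be the union of their vertex sets.

Condition further on these labelled trees, and suppose that each has size at most $nL/\ell$. Then $T_n\setminus U$ is obtained from $T_{\ell-r}$ by uniform attachment, and its final size is $n'=n-|U|\ge n(1-r/L)$.

Consider this second tree when it has $m$ vertices. In expectation it has at least $cm$ pendant paths made of vertices that arrived after its first $m/2$. None of them contains the vertex to which $U$ is attached. By Lemma 4, the first vertex $v$ of each such path satisfies $f(T_n,v)\ge f(T_n,\ell)$ with conditional probability at least $c(u(x)-2r/n)$.

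Now average over $x$, using Lemma 4 with $(\ell,n)$ in place of $(m,n')$. Each other vertex whose score is at least that of $\ell$ precedes $\ell$ with probability at least $1/2$. Hence
$$\mathbb E\hat\sigma_f(\ell)\ge c\,\ell^{-r}m\,\big(\mathbb P\{f(X')\ge f(X)\}-C/n\big).$$

By Lemmas 2 and 3, the last probability is at least $\exp\{-(t-s)+(\kappa_H-o(1))w\}$, which is much larger than $1/n$. Also $m\ge e^{t-s}$ and $\log\ell=o(w)$. Therefore, uniformly in $f$,
$$R_\alpha(\hat\sigma_f)\ge\ell^{-\alpha}\big(\mathbb E\hat\sigma_f(\ell)-\ell\big)\ge e^{(\kappa_H-o(1))w}.$$
Let $H\to\infty$. ∎

### 2.2 An auxiliary age estimator

Both Lemma 3 and the matching upper bound use an estimator of the age of a Yule tree from its first $k$ generations.

**Lemma 5.** *For each $k\ge1$ there is an increasing score $A_k\ge0$ of radius $k$ with the following properties. Under $\mathbb P_t$, the variable*
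$$Z_t=\frac{A_k-t}{w_k(t)}$$
*converges in law to $\mathcal N$ as $t\to\infty$. Moreover, $\sup_{t\ge0}\mathbb E_t|Z_t|^p<\infty$ for every $p\geq1$.*

The proof is by induction on $k$ and is given in the Appendix. We regard $Z_b$ as a function of a rooted tree for every $b\ge0$. The value of $k$ will be clear from the context.

**Lemma 6.** *Suppose that the conclusion of Lemma 5 holds for $k$, and let $w=w_k$. Let $F$ be continuous, with at most polynomial growth. Then, as $b\to\infty$,*
$$\frac1{w(b)}\int_0^b\mathbb E_aF(Z_b)\,da\to\int F\bar\Phi\qquad\text{if }F(z)=O(z^{-2})\text{ as }z\to-\infty,$$
$$\frac1{w(b)}\int_b^\infty\mathbb E_aF(Z_b)\,da\to\int F\Phi\qquad\text{if }F(z)=O(z^{-2})\text{ as }z\to+\infty .$$
*In each case the left side is bounded over $b\ge0$.*

*Proof.* Substitute $a=b+yw(b)$, so that $Z_b=y+Z_aw(a)/w(b)$. By (4), under $\mathbb P_a$ this converges to $y+\mathcal N$ in law and with all moments. Also, $Z_b-y$ has $L^p$ norm at most $C_p\sqrt{1+|y|}$.

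Splitting according to whether $|Z_b-y|\le|y|/2$ gives $\mathbb E_a|F(Z_b)|\le C(1+|y|)^{-2}$ on the relevant half-line of $y$. By dominated convergence, the limit is the integral of $\mathbb EF(y+\mathcal N)$ over that half-line. ∎

The next lemma shows that $A_k$ is asymptotically sufficient: near a large age, the likelihood ratio of the whole depth-$k$ tree is approximately a function of $A_k$ alone. Let $\psi=\phi/\bar\Phi$. This function is positive, increasing and Lipschitz, and it has Gaussian decay at $-\infty$. Also,
$$\frac1{\psi(z)}=\int_{-\infty}^0e^{hz-h^2/2}\,dh,\qquad\int\psi\bar\Phi=1,\qquad\int\psi^2\bar\Phi=\mathbb E\psi(\mathcal N)=J.\tag{5}$$

**Lemma 7.** *For each $k\ge1$, the following hold as $t\to\infty$.*

*(i) $\limsup w_k(t)^2I_k(t)\le1$.*

*(ii) For every $K>0$, if $x\sim\mu^k_t$, then*
$$\sup_{|h|\le K}\left|\frac{\mu^k_{t+hw_k(t)}(x)}{\mu^k_t(x)}\,e^{-hZ_t(x)+h^2/2}-1\right|\to0\quad\text{in probability.}$$

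*Proof.* By (3), statement (i) holds for $k=1$. We assume (i) for $k$, and prove (ii) for $k$ and (i) for $k+1$. Drop the index $k$, and write $w=w_k(t)$ and $Z=Z_t$. Put
$$q_h(x)=\sqrt{\mu_{t+hw}(x)},\qquad \rho_h=2q'_h-(Z-h)q_h,$$
where the prime denotes the derivative in $h$. Norms are in $\ell^2$ over $x$.

*Step 1: $\rho_h$ is small.* Uniformly in $|h|\le K$, statement (i) and Lemma 5 give
$$4\|q'_h\|^2=w^2I_k(t+hw)\le1+o(1),\qquad\sum_x(Z-h)q_h^2=o(1),\qquad\sum_x(Z-h)^2q_h^2=1+o(1).$$
Integrating by parts for each $x$,
$$\int_{-K}^K\sum_x(Z-h)(q_h^2)'\,dh=\Big[\sum_x(Z-h)q_h^2\Big]_{-K}^K+2K=2K+o(1).$$
The Cauchy–Schwarz inequality justifies exchanging the sum and the integral. Expanding the square, we obtain
$$\int_{-K}^K\|\rho_h\|^2\,dh\le2K-4K+2K+o(1)=o(1).\tag{6}$$

*Step 2: proof of (ii).* We have $(e^{-hZ/2+h^2/4}q_h)'=\frac12e^{-hZ/2+h^2/4}\rho_h$. Hence, for each fixed $M$,
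$$\sum_{x:\,|Z|\le M}\mu_t(x)\sup_{|h|\le K}\Big|e^{-hZ/2+h^2/4}\frac{q_h}{q_0}-1\Big|^2\le C_{K,M}\int_{-K}^K\|\rho_h\|^2\,dh\to0 .$$
Since $Z$ is tight under $\mu_t$, this proves (ii).

*Step 3: proof of (i) for $k+1$.* Fix $K\ge1$. By (ii), there are sets $G=G_t$ with $\mu_t(G)\to1$ on which the supremum in (ii) tends to zero uniformly. Define $\psi_K$ by
$$1/\psi_K(z)=\int_{-K}^0e^{hz-h^2/2}\,dh.$$
Then $\psi_K(z)\le C(1+|z|)$, and $\psi_K\downarrow\psi$ as $K\to\infty$. For $x\in G$,
$$\Lambda_t(x)\ge w\int_{-K}^0q_h^2\,dh\ge(1-o(1))\,\frac{w\mu_t(x)}{\psi_K(Z)}.$$
Consequently,
$$w\sum_{x\in G}\frac{\mu_t(x)^2}{\Lambda_t(x)}\le\mathbb E\psi_K(\mathcal N)+o(1).\tag{7}$$

To handle $x\notin G$, note that any smooth function $q$ on $[-1,0]$ satisfies $q_0^2\le\int q^2+2(\int q^2\int q'^2)^{1/2}$. Squaring gives
$$w\,\frac{\mu_t(x)^2}{\Lambda_t(x)}\le\frac{q_0^4}{\int_{-1}^0q_h^2\,dh}\le\int_{-1}^0(2q_h^2+8q_h'^2)\,dh\le\int_{-1}^0\Big[\big(2+4(Z-h)^2\big)q_h^2+4\rho_h^2\Big]dh .\tag{8}$$

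For each $h\in[-1,0]$, the definition of $G$ and Fatou's lemma give
$$\liminf\mu_{t+hw}(G)\ge\mathbb Ee^{h\mathcal N-h^2/2}=1.$$
Moreover, $Z-h$ has bounded fourth moment under $\mu_{t+hw}$. Together with (6), this shows that the sum of (8) over $x\notin G$ tends to zero.

By (3) and (7), $\limsup w_kI_{k+1}\le\mathbb E\psi_K(\mathcal N)$. The right side tends to $J$ as $K\to\infty$. Since $w_{k+1}^2=w_k/J$, the proof is complete. ∎

*Proof of Lemma 3.* By (3), the curve $a\mapsto\sqrt{\Lambda_a^{k-1}}$ has speed $\frac12\sqrt{I_k(a)}$ in $\ell^2$. For $k<r$, Lemma 7(i) therefore gives $\sqrt{D_k}\le C(t-s)/w_k(s)=O(1)$.

Now write $\mu,\Lambda,w$ for the objects with index $r-1$. Since $\Lambda_a$ has total mass $a$,
$$t-s-D_r=2\sum_x\sqrt{\Lambda_s}\big(\sqrt{\Lambda_t}-\sqrt{\Lambda_s}\big)=\int_s^t\sum_x\mu_a(x)\sqrt{\frac{\Lambda_s(x)}{\Lambda_a(x)}}\,da .$$
Fix $0<h<H$ and $K>H$, and let $a=s+hw(s)$. For $x\sim\mu_a$, Lemma 7(ii) gives
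$$\frac{\Lambda_s(x)}{\Lambda_a(x)}\ \ge\ \frac{\int_{a-Kw(a)}^s\mu_b(x)\,db}{\int_{a-Kw(a)}^a\mu_b(x)\,db}\ \xrightarrow{\ \text{law}\ }\ \frac{\int_{-K}^{-h}e^{y\mathcal N-y^2/2}\,dy}{\int_{-K}^0e^{y\mathcal N-y^2/2}\,dy}.$$
As $K\to\infty$, the last ratio tends to $\bar\Phi(\mathcal N+h)/\bar\Phi(\mathcal N)$. Fatou's lemma now proves the bound on $D_r$, with
$$\kappa_H=\int_0^H\mathbb E\sqrt{\bar\Phi(\mathcal N+h)/\bar\Phi(\mathcal N)}\,dh .$$
Finally, by Fubini's theorem,
$$\lim_{H\to\infty}\kappa_H=\int_{\mathbb R}\sqrt{\bar\Phi(y)}\int_{-\infty}^y\frac{\phi(z)}{\sqrt{\bar\Phi(z)}}\,dz\,dy=2\int_{\mathbb R}\sqrt{\bar\Phi}\,\big(1-\sqrt{\bar\Phi}\big)=\kappa .\qquad∎$$

### 2.3 Performance of local orderings in the URRT model

Let $f_{\rm K}(T,v)$ be the largest integer $k\ge0$ such that at least $k$ neighbors of $v$ have degree at least $k^2$. This is Kosmulski's index. It is increasing, has radius two, and does not depend on $n$.

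**Theorem 8.** *In the URRT model, the following hold for every $\varepsilon\in(0,1)$.*

*(a) For all $i\le n$, we have $\mathbb E\hat\sigma_{f_{\rm K}}(i)\le C_\varepsilon\,i\,(n/i)^\varepsilon$.*

*(b) For each $r\ge2$ and all large $n$, there is a score $f$ of radius $r$ such that $\mathbb E\hat\sigma_f(i)\le i\,e^{(\kappa+\varepsilon)w_{r-1}(L)}$ for all $i\le n$.*

Since $|\hat\sigma(i)-i|\le\hat\sigma(i)+i$, these bounds control the risk. For $\alpha<2$, take $\varepsilon<2-\alpha$ in (a) and compare with the lower bound of [4]. For $\alpha\ge2$, combine (b) with Theorem 1. This gives the following corollary.

**Corollary 9.** *In the URRT model, let $r\ge2$. If $\alpha<2$, then $R_\alpha^{(r)}\asymp R_\alpha(\hat\sigma_{f_{\rm K}})\asymp n^{2-\alpha}$. If $\alpha\ge2$, then (1) holds.*

To prove Theorem 8, we first separate a vertex from its competitors.

**Lemma 10.** *Let $\Psi\ge0$ be an increasing function and $\chi\ge0$ a decreasing function of rooted trees. With $t_i=(\log(n/i)-6)_+$,*
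$$\mathbb E\big[\Psi(T_n)\,\chi(T_n^i)\big]\le2\,\mathbb E_{L+3}\Psi\cdot\mathbb E_{t_i}\chi .$$

*Proof.* Realize $T_m$ as $Y(\tau_m)$, where $\tau_m$ is the birth time of the $m$th vertex. The sequence $(T_m)$ is independent of $(\tau_m)$, and the gaps $\tau_{m+1}-\tau_m$ are independent exponential variables of rate $m$. We have $0\le\mathbb E\tau_m-\log m\le1$. By Kolmogorov's inequality, the event
$$\mathcal E=\{|\tau_m-\log m|\le3\text{ for all }m\}$$
has probability at least $1-\pi^2/24>1/2$.

Let $Y_i(a)$ be the subtree of $i$ at time $\tau_i+a$. On $\mathcal E$, we have $T_n\subseteq Y(L+3)$ and $T_n^i\supseteq Y_i(t_i)$. As $\mathcal E$ is independent of $T_n$, the left side in the lemma is at most $2\,\mathbb E[\Psi(Y(L+3))\,\chi(Y_i(t_i))]$.

Condition on the process up to time $\tau_i$. Its future is determined by independent waiting times between successive births to each present or potential vertex. The first factor decreases in these waiting times and the second increases. By Harris's inequality [9], they are conditionally negatively correlated. The conditional mean of the second factor is the constant $\mathbb E_{t_i}\chi$, and the lemma follows. ∎

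Suppose that $f$ is increasing and takes nonnegative integer values. Put $\Psi_k(T)=\#\{v:f(T,v)\ge k\}$. Then $\hat\sigma_f(i)\le\sum_k\Psi_k(T_n)\mathbf 1\{f(T_n^i)\le k\}$, as is seen from the term $k=f(T_n,i)$. Lemma 10 gives
$$\mathbb E\hat\sigma_f(i)\le2\sum_{k\ge0}\mathbb E_{L+3}\Psi_k\cdot\mathbb P_{t_i}\{f\le k\}.\tag{9}$$

*Proof of Theorem 8(a).* Let $q=(k+1)^2$. In $Y(t)$, the number of children of the root that have at least $q$ children is Poisson. Its mean is at least $t-q$, because $\int_0^\infty\mathbb P\{{\rm Poi}(a)<q\}\,da=q$. If $f_{\rm K}\le k$, this number is at most $k$. Evaluating its generating function at $\varepsilon$ gives
$$\mathbb P_t\{f_{\rm K}\le k\}\le\varepsilon^{-k}e^{-(1-\varepsilon)(t-(k+1)^2)}.$$

Next let $a_k=(1-\varepsilon/2)k^2$. The expected number of vertices of $Y(L+3)$ older than $a_k$ is at most $e^{L+3-a_k}$.

A vertex of age at most $a_k$ can have index at least $k$ only if $k-1$ of its children each have at least $k^2-1$ children. For large $k$, the number of such children is Poisson with mean at most
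$$k^2\,\mathbb P\{{\rm Poi}(a_k)\ge k^2-1\}\le e^{-c_\varepsilon k^2}.$$
The event thus has probability at most $e^{-c_\varepsilon k^2(k-1)}\le e^{-k^2}$ for large $k$. By (2), $\mathbb E_{L+3}\Psi_k\le C_\varepsilon ne^{-a_k}$ for all $k$.

Now (9) yields
$$\mathbb E\hat\sigma_{f_{\rm K}}(i)\le C_\varepsilon\,n\,(i/n)^{1-\varepsilon}\sum_{k\ge0}\varepsilon^{-k}e^{(1-\varepsilon)(k+1)^2-(1-\varepsilon/2)k^2},$$
and the series converges. ∎

*Proof of Theorem 8(b).* Take $k=r-1$ in Lemma 5, and write $w=w_{r-1}(L)$. Fix $M\ge2$ and put
$$g(z)=\min\{\bar\Phi(z)^{-1/2},\,M(1+z_+^2)\},\qquad g_L=\min(g,L).$$
Then $g$ is continuous, increasing and at least $1$, and
$$\int(g-1)\bar\Phi\le\frac\kappa2,\qquad\int\Big(\frac1g-\bar\Phi\Big)\le\frac\kappa2+\frac2M.\tag{10}$$
For a rooted tree $x$, define
$$f(x)=\min_{b\in\{0,1,\dots,\lceil L\rceil+3\}}\ e^b\prod_{u\text{ child of the root}}g_L\big(Z_b(x^u)\big).$$

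This is an increasing score of radius $r$. In $f(T_n,v)$, the parent of $v$ contributes a factor in $[1,L]$. Hence $f(T_n^v)\le f(T_n,v)\le Lf(T_n^v)$, and
$$\hat\sigma_f(i)\le\sum_v\frac{f(T_n,v)}{f(T_n,i)}\le L\,\frac{\Psi(T_n)}{f(T^i_n)},\qquad\text{where }\Psi(T)=\sum_vf(T^v).\tag{11}$$

For $t\le L+3$, use $b=\lceil t\rceil$ in the minimum. The exponential formula for Poisson processes, Lemma 6 and (10) give, uniformly in $t$,
$$\mathbb E_tf\le e^{t+1}\exp\int_0^b\mathbb E_a[g(Z_b)-1]\,da\le e^{t+(\kappa/2+o(1))w}.$$
Since $\log L=o(w)$, formula (2) gives $\mathbb E_{L+3}\Psi\le n\,e^{(\kappa/2+o(1))w}$.

For $t\le L$, bound $1/f$ by the sum over $b$, and use $1/g_L\le1/g+1/L$. This gives
$$\begin{aligned}\mathbb E_t\frac1f&\le\sum_b\exp\Big\{-b-t+\int_0^t\mathbb E_a\frac1{g_L(Z_b)}\,da\Big\}\\&\le e^{1-t}\sum_b\exp\Big\{\int_b^\infty\mathbb E_a\frac1{g(Z_b)}\,da-\int_0^b\mathbb E_a\Big[1-\frac1{g(Z_b)}\Big]da\Big\}.\end{aligned}$$
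By Lemma 6, the last exponent divided by $w_{r-1}(b)$ is bounded, and it tends to $\int(1/g-\bar\Phi)$ as $b\to\infty$. So, uniformly in $t\le L$,
$$\mathbb E_t[1/f]\le e^{-t+(\kappa/2+2/M+o(1))w}.$$

Applying Lemma 10 to (11) gives $\mathbb E\hat\sigma_f(i)\le i\,e^{(\kappa+2/M+o(1))w}$, uniformly in $i$. Choose $M>2/\varepsilon$. ∎

### 2.4 Ordering by degree

A score of radius one is a function of the degree. Write $\hat\sigma_{\deg}$ for the ordering by decreasing degree.

**Theorem 11.** *In the URRT model, $\mathbb E\hat\sigma_{\deg}(i)\le C\sqrt{ni}$ for all $i\le n$. Every score $f$ of radius one satisfies $\mathbb E|\hat\sigma_f(i)-i|\ge c\sqrt{ni}$ for all $i\le cn$. Consequently,*
$$R^{(1)}_\alpha\asymp R_\alpha(\hat\sigma_{\deg})\asymp\sqrt n\sum_{i=1}^ni^{1/2-\alpha}.\tag{12}$$

*Proof.* For the upper bound we use (9). By (2),
$$\mathbb E_{L+3}\Psi_k\le e^{L+3}\int_0^\infty e^{-a}\,\mathbb P\{{\rm Poi}(a)\ge k-1\}\,da\le Cn2^{-k}.$$
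Also $\sum_k2^{-k}\mathbb P\{{\rm Poi}(t_i)\le k\}=2e^{-t_i/2}\le C\sqrt{i/n}$. This proves the upper bound.

For the lower bound, let $M_i=\#\{j\ne i:d_j=d_i\}$. Given the tree, $\hat\sigma_f(i)$ is uniform on at least $M_i+1$ consecutive integers. Hence
$$\mathbb E|\hat\sigma_f(i)-i|\ge\tfrac14\mathbb EM_i.\tag{13}$$

By symmetry we may assume $i\ge2$. Let $t=\log(n/i)$ exceed a large constant, and consider $j$ with $|\log(n/j)-t/4|\le\sqrt t$. The difference $\Delta=d_j-d_i$ has generating function
$$\mathbb Ez^\Delta=\prod_{m=i}^{j-1}\Big(1+\frac{z^{-1}-1}m\Big)\prod_{m=j}^{n-1}\Big(1+\frac{z+z^{-1}-2}m\Big).$$
In particular, $\mathbb E2^\Delta\ge c\sqrt{ni}/j$.

Let $\tilde{\mathbb P}$ be the law tilted by $2^\Delta$. Under $\tilde{\mathbb P}$, the mean of $\Delta$ is $2\log(n/j)-t/2+O(1)=O(\sqrt t)$, and its variance is $2\log(n/j)+t/2+O(1)\asymp t$. Since $j\ge4$, all zeros of the generating function are real and negative. Thus $\Delta$ is distributed as a shifted sum of independent Bernoulli variables, also under $\tilde{\mathbb P}$.

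For such a sum $S$ with variance $s^2$, the local limit theorem (see [11]) states that
$$\sup_k\big|s\,\mathbb P\{S=k\}-\phi((k-\mathbb ES)/s)\big|\le C/s,$$
with a universal constant $C$. It follows that
$$\mathbb P\{\Delta=0\}=\mathbb E2^\Delta\cdot\tilde{\mathbb P}\{\Delta=0\}\ge\frac{c\sqrt{ni}}{j\sqrt t}.$$
The sum of $1/j$ over our range of $j$ is of order $\sqrt t$, so $\mathbb EM_i\ge c\sqrt{ni}$. Summing the two bounds over $i$ gives (12). ∎

## 3 Preferential attachment tree

At radius one, the PA model has the same risk orders as the URRT model. At radius two, the obstruction of Theorem 1 is absent.

### 3.1 A lower bound

**Theorem 12.** *In the PA model, for large $n$, every score $f$ of radius one satisfies $\mathbb E|\hat\sigma_f(i)-i|\ge c\sqrt{ni}$ for all $i\le n/2$.*

*Proof.* For $2\le i\le n/2<j\le n$, the probability that $i$ and $j$ are both leaves is
$$\prod_{m=i}^{j-1}\Big(1-\frac1{2(m-1)}\Big)\prod_{m=j}^{n-1}\Big(1-\frac1{m-1}\Big)\ge c\sqrt{i/n}.$$
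Sum over $j$ and apply (13). The case $i=1$ follows by symmetry. ∎

### 3.2 Performance of local orderings in the PA model

Define a score of radius two by $f_\times(T,v)=d_v\max_{u\sim v}d_u$, where the maximum is over the neighbors of $v$.

**Theorem 13.** *In the PA model, for all $i\le n$,*
$$\mathbb E\hat\sigma_{\deg}(i)\le C\sqrt{ni},\qquad\mathbb E\hat\sigma_{f_\times}(i)\le C\,i\,\big(2+\log(n/i)\big)^4 .$$

Together with Theorem 12 and the lower bound of [4], this gives the remaining entries of the table.

**Corollary 14.** *In the PA model, (12) holds. Moreover, $R_\alpha(\hat\sigma_{f_\times})$ has the optimal order $n^{2-\alpha}$ for every $\alpha<2$. It is $O(\log^5n)$ for $\alpha=2$ and $O(\log^4n)$ for $\alpha>2$.*

*Proof of Theorem 13.* By symmetry, assume $i\ge2$, and let ${\rm pa}(i)$ be the parent of $i$. Build a tree $B(t)$ in continuous time, starting from one edge. Every half-edge rings at rate one, and each ring attaches a new leaf to the vertex of that half-edge.

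The successive trees form the PA process and are independent of the birth times $\tau_m$. The gaps $\tau_{m+1}-\tau_m$ are independent exponential variables of rate $2(m-1)$. As in Lemma 10, with probability at least $1/2$ we have $|\tau_m-\frac12\log m|\le2$ for all $m\ge2$.

The *family* of a half-edge consists of itself, the half-edges added at its own vertex by its rings, those added there by their rings, and so on. After time $a$, a family has geometric size with mean $e^a$. The two halves of the edge $\{i,{\rm pa}(i)\}$ have independent families, whose sizes bound $d_i$ and $d_{{\rm pa}(i)}$ from below.

We now repeat the proof of Lemma 10, applying Harris's inequality to the waiting times of the half-edges. For nonnegative $\Psi$ increasing and $\chi$ decreasing, this gives
$$\mathbb E\big[\Psi(T_n)\,\chi(d_i,d_{{\rm pa}(i)})\big]\le2\,\mathbb E\Psi(B(t))\cdot\mathbb E\chi(G,G'),\qquad t=L/2+2.\tag{14}$$
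Here $G,G'$ are independent geometric variables on $\{1,2,\dots\}$ with parameter $p=\min(1,e^4\sqrt{i/n})$.

In $B$, vertices are born at mean rate $2e^{2s}$ at time $s$. The degree $d(a)$ of a vertex of age $a$ is geometric, with $\mathbb Ed(a)=e^a$ and $\mathbb E[d(a)(d(a)+1)]=2e^{2a}$.

*Degree ordering.* We have $\hat\sigma_{\deg}(i)\le d_i^{-3/2}\,\Psi(T_n)$ with $\Psi=\sum_vd_v^{3/2}$. Since $\mathbb Ed(a)^{3/2}\le2e^{3a/2}$,
$$\mathbb E\Psi(B(t))\le4e^{3t/2}+\int_0^t4e^{2(t-a)}e^{3a/2}\,da\le Cn .$$
Also $\mathbb EG^{-3/2}\le p\sum_kk^{-3/2}\le Cp$. The first bound follows from (14).

*The score $f_\times$.* Let $1/2\le\theta<1$ and $\Psi=\sum_{\text{edges }uv}(d_ud_v)^\theta$. The constants below do not depend on $\theta$. Every vertex whose score is at least that of $i$ lies on an edge with degree product at least $d_id_{{\rm pa}(i)}$. Therefore
$$\hat\sigma_{f_\times}(i)\le2\,(d_id_{{\rm pa}(i)})^{-\theta}\,\Psi(T_n).$$

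Consider a vertex of age $a$. At age $s$ it produces children at rate $d(s)$. After such a birth, its degree and that of the child evolve independently from $d(s)+1$ and $1$. By Jensen's and Hölder's inequalities, the edges to its children contribute to $\Psi$, in expectation, at most
$$\int_0^a\mathbb E\big[d(s)(d(s)+1)^\theta\big]e^{2\theta(a-s)}\,ds\le\int_0^a2e^{(1+\theta)s}e^{2\theta(a-s)}\,ds\le\frac{2e^{(1+\theta)a}}{1-\theta}.$$
The initial edge contributes at most $e^{2\theta t}$. Integrating over birth times gives $\mathbb E\Psi(B(t))\le Cn/(1-\theta)^2$.

Finally,
$$\mathbb EG^{-\theta}\le p\sum_{k\le1/p}k^{-\theta}+p^\theta\le\frac{2p^\theta}{1-\theta}.$$
By (14), $\mathbb E\hat\sigma_{f_\times}(i)\le C\,i\,(n/i)^{1-\theta}(1-\theta)^{-4}$. Choose $1-\theta=1/(2+\log(n/i))$. ∎

## A Appendix

### A.1 A remark on the scope of the lower bounds

Theorems 1, 11 and 12 allow any score, whether or not it is monotone or efficiently computable. They do not cover procedures that compare the neighborhoods of different vertices in order to reassemble the tree. Also, the radius in (1) is fixed, and we make no claim that the error term is uniform in $r$.

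### A.2 Proof of Lemma 5

Let $A_1$ be the number of children of the root. It is Poisson with mean $t$, so it has the required properties.

Suppose that $A_k$ has been constructed, and let $w=w_k$ and $Z_b=(A_k-b)/w(b)$. For a rooted tree $x$, define
$$V_b(x)=\sum_{u\text{ child of the root}}\psi\big(Z_b(x^u)\big),\qquad W_b=V_b-\mathbb E_bV_b,\qquad A_{k+1}=\int_0^\infty\mathbf 1\{W_b>0\}\,db .$$
The event $W_b>0$ acts as a test of whether the age exceeds $b$.

Under $\mathbb P_t$, the variable $V_b$ is a sum over a Poisson process. Its $q$th cumulant is $\int_0^t\mathbb E_a\psi(Z_b)^q\,da$. By Lemma 6, this is at most $C_qw(b)$ when $t\le b$. By (5), we also have $\mathbb E_bV_b\sim w(b)$ and ${\rm Var}_bV_b\sim Jw(b)$.

For a fixed tree, $V_b$ stays bounded as $b\to\infty$, so $A_{k+1}$ is finite. It is increasing and has radius $k+1$. We will use
$$\mathbb E_tW_b=\int_b^t\mathbb E_a\psi(Z_b)\,da,\qquad\mathbb E_a[\psi(Z_b)\wedge1]\ge c\quad\text{for }a\ge(b-w(b))_+.\tag{15}$$
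For the second statement, monotonicity of $A_k$ reduces the claim to $a=(b-w(b))_+$, where $Z_b$ has bounded second moment.

Put $\delta=w_{k+1}(t)=\sqrt{w(t)/J}$. Then
$$\frac{A_{k+1}-t}\delta=\int_0^\infty\mathbf 1\{W_{t+h\delta}>0\}\,dh-\int_0^{t/\delta}\mathbf 1\{W_{t-h\delta}\le0\}\,dh.\tag{16}$$

*Moments.* First let $b=t-h\delta\ge0$ with $h\ge0$. The number $\lambda=1/\delta$ is bounded above. By the cumulant bound and (15),
$$\begin{aligned}\mathbb P_t\{W_b\le0\}\le\mathbb E_te^{-\lambda W_b}&=\exp\Big\{\int_0^b\mathbb E_a\big[e^{-\lambda\psi(Z_b)}-1+\lambda\psi(Z_b)\big]da-\int_b^t\mathbb E_a\big[1-e^{-\lambda\psi(Z_b)}\big]da\Big\}\\&\le\exp\{C\lambda^2w(t)-c\lambda h\delta\}\le Ce^{-ch}.\end{aligned}$$

Next let $b=t+h\delta$ with $h\ge1$. By (15), $-\mathbb E_tW_b\ge c\min(h\delta,w(b))$. By the cumulant bound, for each integer $p\ge1$ the $2p$th central moment of $W_b$ is at most $C_pw(b)^p$. Hence
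$$\mathbb P_t\{W_b>0\}\le C_p\Big(\frac{w(b)}{h^2\delta^2}\Big)^p+\frac{C_p}{w(b)^p}.$$
Since $c\le\delta\le Cw(t)$, we have $ch^{2^{-k}}\le w(b)\le C\delta^2\sqrt h$.

Thus both indicators in (16) have expectations that decay faster than every power of $h$, uniformly in $t\ge0$. Minkowski's inequality now bounds all moments of (16), uniformly in $t$.

*Convergence in law.* Let $\xi_t=W_t/(J\delta)$. Under $\mathbb P_t$ it is centered, its variance tends to $1$, and its cumulants of order $q\ge3$ are $O(w(t)^{1-q/2})$. So $\xi_t$ converges in law to $\mathcal N$.

Fix $h\in\mathbb R$ and put $b=t+h\delta$. Since $\delta=o(w(t))$, we have $Z_b=(1+o(1))Z_t+o(1)$, with deterministic error terms. By (15) and (5),
$$\mathbb E_tW_b=-(J+o(1))\,h\delta .$$
Moreover,
$${\rm Var}_t(W_b-W_t)=\int_0^t\mathbb E_a\big(\psi(Z_b)-\psi(Z_t)\big)^2\,da=o(w(t)).$$
Indeed, after the substitution $a=t+yw(t)$, the integrand tends to zero for each $y$. It is at most $C(1+|y|)^{-2}$, as in the proof of Lemma 6.

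It follows that $W_{t+h\delta}/(J\delta)-(\xi_t-h)\to0$ in probability. Since the limit law of $\xi_t$ has no atoms, the indicators of $\{W_{t+h\delta}>0\}$ and $\{\xi_t>h\}$ differ with probability tending to zero. Now compare (16) with
$$\xi_t=\int_0^\infty\mathbf 1\{\xi_t>h\}\,dh-\int_0^\infty\mathbf 1\{\xi_t\le-h\}\,dh .$$
The tail bounds above, together with Chebyshev's inequality for $\xi_t$, allow dominated convergence in $h$. We conclude that $\mathbb E_t|(A_{k+1}-t)/\delta-\xi_t|\to0$. This completes the induction. ∎
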